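\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}

\title{Curved Data Manifolds as Exact Attractors of\\ Infinite-Data Modern Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, with infinitely many suitably distributed patterns, the local minima of a Modern Hopfield Network can coincide exactly with a curved data manifold. This happens for the helicoid at every temperature, and for manifolds that span the ambient space at every limiting aspect ratio $D/N\in(0,1)$. At a given temperature, a connected manifold admits at most one such distribution. As a consequence, exact generalization almost surely fails for the Hidden Manifold Model with $2\le D\le N$ and any continuous, non-constant, subquadratic activation.
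\end{abstract}

\section{Introduction}

The Modern Hopfield Network (MHN) of \citet{ramsauer}, a continuous descendant of the model of \citet{hopfield}, stores exponentially many patterns as minima of an energy. Its capacity was computed by \citet{lucibello} for rotationally invariant patterns, and by \citet{achilli} for patterns from the Hidden Manifold Model (HMM) of \citet{goldt}. Beyond the capacity, the memories are expected to merge into the data manifold \citep{krotov}. \citet{achilli} observed that the merging can be exact: with infinitely many Gaussian patterns on a \emph{linear} manifold, the manifold itself can be the only attractor. They call this the generalization limit. We ask whether it can be reached on a \emph{curved} manifold.

Two forces have to vanish at every point of the manifold. The first is normal to it. The network averages its patterns, and averaging displaces a curved set, so that the ridge of a Gaussian convolution in general lies only near the underlying manifold \citep{genovese}. Symmetry can remove this force: the half-turn symmetries of the helicoid have a similar effect in the study of uniformly dense domains and heat flow \citep{nitsche,bisterzo}. The second force is tangential, and removing it requires a \emph{positive} solution of a Gaussian deconvolution problem. \citet{kachaiev} solve a related problem for attention on the sphere. There the states are confined to the manifold by assumption, as they are in the Riemannian memories of \citet{bala}. For the unconstrained network we know of no earlier curved example.

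In this paper we construct such examples, sending the number of patterns to infinity at fixed dimension. Every helicoid carries, at every temperature, a pattern distribution for which it is the set of all fixed points and attracts every initial condition (Theorem~\ref{thm:helicoid}). Symmetry alone does not explain this, since the direct higher-dimensional analogues of the helicoid carry no such distribution. A different construction gives manifolds of dimension $O(N^{2/3})$ that span $\R^N$ and are, at low enough temperature, exactly the set of local minima (Theorem~\ref{thm:spinor}). Their products reach every aspect ratio. We also prove that a connected manifold determines its distribution (Theorem~\ref{thm:unique}). We deduce that, under mild conditions on the activation, the HMM with $2\le D\le N$ almost surely misses the generalization limit at all temperatures (Theorem~\ref{thm:hmm}).

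\section{The Gaussian potential formalism}
\label{sec:potential}

Let $G(x)=e^{-|x|^2/2}$ and let $M\subset\R^N$ be closed. A \emph{unit-potential measure} of $M$ is a positive measure $\nu$, carried by $M$ and possibly of infinite mass, such that $G*\nu=1$ on $M$.

\begin{lemma}\label{lem:unique}
A closed set has at most one unit-potential measure. Such a measure gives mass at most $e^2$ to every ball of radius one.
\end{lemma}

For finite measures, uniqueness follows from the strict positive definiteness of $G$. Our measures are infinite, and the proof in Appendix~\ref{app:unique} localizes that argument. We will use two consequences. First, the unit-potential measure is invariant under every isometry that preserves $M$. Second, for a $D$-dimensional plane $L$ it is $(2\pi)^{-D/2}$ times Lebesgue measure, with potential
\begin{equation}\label{eq:flat}
G*\nu(x)=e^{-\dist(x,L)^2/2}.
\end{equation}

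\section{Modern Hopfield Networks with infinitely many patterns}

By a \emph{law} we mean a probability measure $\mu$ on $\R^N$ with all exponential moments finite. Draw $P$ independent patterns from $\mu$. As $P\to\infty$, the MHN energy at inverse temperature $\lambda>0$, shifted by $\lambda^{-1}\log P$, converges almost surely to
\begin{equation}\label{eq:energy}
E(x)=-\frac1\lambda\log\int e^{\lambda x\cdot\xi}\,\mu(d\xi)+\frac12|x|^2 .
\end{equation}
The retrieval dynamics is
\begin{equation}\label{eq:dyn}
x_{t+1}=T(x_t),\qquad T(x)=x-\nabla E(x)=\frac{\int \xi\, e^{\lambda x\cdot\xi}\mu(d\xi)}{\int e^{\lambda x\cdot\xi}\mu(d\xi)}.
\end{equation}
We say that $\mu$ \emph{generalizes} if the set of local minima of $E$ is exactly $\supp\mu$. We say that $\mu$ is \emph{stationary} if $T(x)=x$ on $\supp\mu$, which is a weaker requirement.

Multiplying $x$ and $\xi$ by $\sqrt\lambda$ reduces the model to $\lambda=1$. In these units
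\begin{equation}\label{eq:pot}
e^{-E}=G*\nu,\qquad \nu(d\xi)=e^{|\xi|^2/2}\mu(d\xi).
\end{equation}
The logarithm in Eq.~\eqref{eq:energy} is convex in $x$. Hence $\nabla^2E\preceq I$ and
\begin{equation}\label{eq:descent}
E(x_{t+1})\le E(x_t)-\tfrac12|\nabla E(x_t)|^2 .
\end{equation}
Suppose that along a trajectory, for some $c>0$,
\begin{equation}\label{eq:PL}
|\nabla E|^2\ge cE\ge0 .
\end{equation}
Then $E(x_{t+1})\le(1-c/2)E(x_t)$ and $|x_{t+1}-x_t|^2\le2E(x_t)$, so the trajectory converges geometrically to a zero of $E$. This is the usual Polyak--{\L}ojasiewicz argument.

\subsection{The manifold determines the patterns}

\begin{theorem}\label{thm:unique}
For each $\lambda>0$, a closed connected set $M\subset\R^N$ is the support of at most one stationary law.
\end{theorem}

\begin{proof}
Take $\lambda=1$. The set $E(M)$ is connected and consists of critical values, so by Sard's theorem it is a single number $E_0$. By Eq.~\eqref{eq:pot}, $e^{E_0}\nu$ is the unit-potential measure of $M$. This determines $\mu$ up to a factor, which is fixed by normalization.
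\end{proof}

On a linear subspace, the only stationary law of full support is therefore the centered isotropic Gaussian of variance $1/\lambda$. For patterns $Fz$ with $z$ standard Gaussian, this means that $\lambda FF^\top$ is an orthogonal projector, a normalization that is implicit in Section~4 of \citet{achilli}.

\subsection{The Hidden Manifold Model}

HMM patterns are $\xi=\sigma(Fz/\sqrt D)$. Here $z\sim\mathcal N(0,I_D)$, the activation $\sigma$ acts componentwise, and the quenched matrix $F\in\R^{N\times D}$ has independent standard Gaussian entries.

\begin{theorem}\label{thm:hmm}
Let $2\le D\le N$, and let $\sigma$ be continuous and non-constant, with $\sigma(u)=o(u^2)$ as $|u|\to\infty$. Then, for almost every $F$:
\begin{enumerate}
\item[(i)] the HMM law is not stationary at any $\lambda>0$;
\item[(ii)] if $\sigma$ is bounded or attains its infimum or supremum (as $\tanh$ and $\mathrm{ReLU}$ do, respectively), no law with the same support is stationary at any $\lambda>0$.
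\end{enumerate}
\end{theorem}

\begin{proof}
(i) We vary the law while keeping its support fixed. Write $F/\sqrt D=BA$, where $A$ is the top $D\times D$ block, which is almost surely invertible. The top block of $B$ is then $I_D$. The patterns are $\sigma(Bv)$ with $v\sim\mathcal N(0,\Sigma)$ and $\Sigma=AA^\top$. The free entries of $(B,\Sigma)$ have a joint density. The support $M$ is the closure of $\sigma(B\R^D)$, so it is connected and does not depend on $\Sigma$. Stationarity means that
\begin{equation}\label{eq:hmm}
\int\big(\sigma(Bv)-x\big)\,e^{\lambda x\cdot\sigma(Bv)-v^\top\Sigma^{-1}v/2}\,dv=0
\qquad\text{for all }x=\sigma(Bv_0),\ v_0\in\R^D .
\end{equation}
This is a closed condition on $(B,\Sigma,\lambda)$, so its projection on $(B,\Sigma)$ is measurable. Fix $B$, and let $\mathcal A$ be the set of solutions $(\Sigma,\lambda)$. By Fubini's theorem it suffices to show that $\mathcal A$ projects to a null set in the space of matrices $\Sigma$, which has dimension $p=D(D+1)/2$.

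The integrals in Eq.~\eqref{eq:hmm} are holomorphic in $(\Sigma,\lambda)$ on the common domain $\re\Sigma^{-1}\succ0$. The common zeros of any family of holomorphic functions form an analytic set \citep{chirka}. Thus $\mathcal A$ is a real analytic set, and hence a countable union of submanifolds \citep{bierstone}.

Let $g\sim\mathcal N(0,1)$ and $f(s)=\Ex\min\{1,|\sigma(\sqrt s\,g)-\sigma(0)|\}$. This function is analytic and positive on $(0,\infty)$ and tends to $0$ as $s\to0$, so its level sets are countable. The law of the patterns determines $f(\Sigma_{11})$ and $f(\Sigma_{22})$. By Theorem~\ref{thm:unique}, each slice of $\mathcal A$ at fixed $\lambda$ therefore lies in countably many affine spaces of dimension $p-2$.

A submanifold of $\mathcal A$ of dimension at least $p$ would contain one of dimension at least $p-1$ inside a single slice, because $\lambda$ either has a regular point on it or is locally constant. This is impossible. So all submanifolds of $\mathcal A$ have dimension less than $p$, and their projections are null.

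(ii) The first coordinate is non-constant on $M$ and attains an extremum at some $x\in M$. The average in Eq.~\eqref{eq:dyn} gives positive weight to points where this coordinate is not extremal. Hence $T(x)\ne x$.
\end{proof}

\section{Generalization on curved manifolds}

We now consider manifolds swept out by a subspace that rotates as it is translated. We first reduce stationarity to a scalar problem. We then solve this problem for the helicoid (Section~\ref{sec:helicoid}) and in large codimension (Section~\ref{sec:spinor}). All computations are at $\lambda=1$.

\subsection{The factorization argument}

Let $z\mapsto R(z)$ be a continuous homomorphism from $\R^d$ to the rotations of $\R^n$, and let $\Pi$ be an orthogonal projector of rank $k\ge1$. Set $\Pi(z)=R(z)\Pi R(z)^\top$ and
\begin{equation}\label{eq:screw}
M=\{(z,R(z)s):z\in\R^d,\ s\in\ran\Pi\}\subset\R^{d+n}.
\end{equation}
This is a closed analytic submanifold diffeomorphic to $\R^{d+k}$. It is preserved by the screw motions $(z,y)\mapsto(z+z',R(z')y)$. With $g\sim\mathcal N(0,I_d)$, we assume:
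\begin{enumerate}
\item[(a)] $\Pi\,\Pi(z)\,\Pi=\rho(z)\Pi$ for a scalar function $\rho$, that is, the subspaces are isoclinic;
\item[(b)] $\Ex[\rho(g)^j\,\Pi(g)]$ commutes with $\Pi$ for all integers $j\ge0$.
\end{enumerate}

\begin{proposition}\label{prop:factor}
Under (a) and (b), $M$ is the support of a stationary law at $\lambda=1$ if and only if there is a random variable $Q$ with support $[0,\infty)$, independent of $g$, such that
\begin{equation}\label{eq:factor}
\rho(g)\,Q\sim\chi^2_k .
\end{equation}
The patterns are then $\xi=(g,\sqrt Q\,R(g)u)$, with $u$ independent and uniform on the unit sphere of $\ran\Pi$. The energy vanishes on $M$ and is given by
\begin{equation}\label{eq:series}
e^{-E(z,R(z)y)}=e^{-|y|^2/2}\sum_{j\ge0}\frac{1}{2^jj!}\,\frac{\Ex\,(y^\top\Pi(g)y)^j}{\Ex\,\rho(g)^j}.
\end{equation}
\end{proposition}

\begin{proof}
Given $Q$, put $S=\sqrt Q\,u$. We have
\[
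\Ex Q^j=\frac{\Ex(\chi_k^2)^j}{\Ex\rho^j},\qquad
\Ex(v\cdot u)^{2j}=\frac{(2j-1)!!\,|\Pi v|^{2j}}{\Ex(\chi_k^2)^j},\qquad\text{so}\qquad
\Ex e^{v\cdot S}=\sum_j\frac{|\Pi v|^{2j}}{2^jj!\,\Ex\rho^j}.
\]
The series converges because $\Ex\rho^j\ge(\Ex\rho)^j>0$. Shifting $g$ by $z$ gives
\[
\Ex\,e^{z\cdot g+R(z)y\cdot R(g)S}=e^{|z|^2/2}\,\Ex\,e^{y\cdot R(g)S},
\]
which proves Eq.~\eqref{eq:series}. At a point $y=\Pi y$, assumptions (a) and (b) give
\[
\Ex(y^\top\Pi(g)y)^j=|y|^{2j}\Ex\rho^j,\qquad
\nabla_y\Ex(y^\top\Pi(g)y)^j=2j|y|^{2j-2}\,\Ex[\rho^{j-1}\Pi(g)]y=2j|y|^{2j-2}\,\Ex[\rho^j]\,y .
\]
So the series agrees to first order with $e^{|y|^2/2}$, and $E$ and $\nabla E$ vanish on $M$. The support of $\xi$ is $M$.

Conversely, let $\mu$ be stationary with support $M$. Since $E(0)=0$, the proof of Theorem~\ref{thm:unique} shows that $E=0$ on $M$ and that $\nu$ is its unit-potential measure. Thus $\nu$ is invariant under screw motions, which translate $z$ in the coordinates $(z,s)$. It follows that $\xi=(g,R(g)S)$, with $S$ independent of $g$ and of full support in $\ran\Pi$. The identity $E(0,y)=0$ for $y\in\ran\Pi$ says that $\Pi R(g)S$ is a standard Gaussian vector of $\ran\Pi$. Its squared norm is $\rho(-g)|S|^2$, so $Q=|S|^2$ satisfies Eq.~\eqref{eq:factor}.
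\end{proof}

\subsection{Patterns on a helicoid}
\label{sec:helicoid}

As a first example, take $d=1$ and $\R^n=\C^k$. Let $\Pi$ be the real part, and let $R(z)=e^{i\omega z}$ with $\omega\ne0$. Then (a) holds with $\rho(z)=\cos^2\omega z$. Condition (b) holds because the off-diagonal blocks of $\Pi(z)$ are odd in $z$.

For any $Q$ we have $\mathbb P(\rho(g)Q<\varepsilon^2)\ge c\varepsilon$ for small $\varepsilon$, while $\mathbb P(\chi_k^2<\varepsilon^2)=O(\varepsilon^k)$. Hence \emph{for $k\ge2$ these manifolds are not the support of any stationary law, at any temperature}. The case $k=1$ is the helicoid
\[
H_\omega=\{(z,\,s\cos\omega z,\,s\sin\omega z):z,s\in\R\}.
\]

\begin{theorem}\label{thm:helicoid}
For every $\omega\ne0$ and $\lambda>0$, the helicoid $H_\omega$ is the support of exactly one stationary law. For this law, $H_\omega$ is both the set of critical points of $E$ and the set of its global minima. Every trajectory converges geometrically to a point of $H_\omega$, at a rate that may depend on the initial condition.
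\end{theorem}

\begin{proof}
Rescaling only changes $\omega$, so take $\lambda=1$. Put $\Theta=\omega g$, $q=e^{-2\omega^2}$ and
\[
a_j(\phi)=\frac{\Ex\cos^{2j}(\phi+\Theta)}{\Ex\cos^{2j}\Theta},\qquad\text{so that}\qquad a_0=1,\quad a_1=1-\frac{2q}{1+q}\sin^2\phi .
\]
Appendix~\ref{app:helicoid} constructs $Q$ and shows that
\begin{equation}\label{eq:mono}
a_{j+1}(\phi)<a_j(\phi)\qquad\text{for all }j\ge0,\ \phi\notin\pi\mathbb Z .
\end{equation}
Existence and uniqueness then follow from Proposition~\ref{prop:factor} and Theorem~\ref{thm:unique}.

Write the co-rotating coordinate in Eq.~\eqref{eq:series} as $y=(r\cos\phi,r\sin\phi)$, so that $H_\omega=\{y_2=0\}$. Then
\begin{equation}\label{eq:poisson}
e^{-E}=e^{-r^2/2}\sum_j\frac{(r^2/2)^j}{j!}\,a_j(\phi),\qquad
e^{-E}\,\partial_rE=re^{-r^2/2}\sum_j\frac{(r^2/2)^j}{j!}\,(a_j-a_{j+1}).
\end{equation}
By Eq.~\eqref{eq:mono}, $\partial_rE>0$ off the helicoid, so there are no other critical points. Since all $a_j\le1$, the term $j=1$ gives
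\begin{equation}\label{eq:lower}
E\ge1-e^{-E}\ge\frac{q}{1+q}\,e^{-r^2/2}\,y_2^2 .
\end{equation}
This identifies the global minima.

Next we bound the distance $r_t$ of a trajectory from the axis. The radial component of $T(x)$ is $r-\partial_rE$, which is at most $r$. It is also non-negative, being the logarithmic derivative of a power series in $r$ with positive coefficients. The angular component has modulus at most $|\nabla E|$. Therefore $r_{t+1}^2\le r_t^2+|\nabla E(x_t)|^2$, and Eq.~\eqref{eq:descent} gives $r_t^2\le r_0^2+2E(x_0)$.

The energy depends only on $y$, which thus stays in a compact disc. In this disc, near $y_2=0$, Eq.~\eqref{eq:lower} gives $\partial_{y_2}^2E\ge c>0$. Hence $|\nabla_yE|\ge c|y_2|$ there, while $E\le y_2^2/2$. In the rest of the disc $|\nabla_yE|$ is bounded away from zero. So Eq.~\eqref{eq:PL} holds along the trajectory.
\end{proof}

\subsection{Patterns with arbitrary aspect ratio}
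\label{sec:spinor}

The obstruction for $k\ge2$ came from the zeros of $\rho$. We avoid them by rotating a subspace so that it never becomes orthogonal to its initial position. For this we use the classical construction of isoclinic subspaces from anticommuting matrices \citep{wolf}.

Let $e_1,e_2,e_3\in\R^2$ be unit vectors with zero sum. For $\theta\in\R^2$, put
\[
\theta_j=e_j\cdot\theta,\qquad \kappa(\theta)=\tfrac13(\cos\theta_1+\cos\theta_2+\cos\theta_3).
\]
Since $3+6\kappa=|1+e^{i\theta_1}+e^{-i\theta_2}|^2$, we have $\kappa\ge-1/2$. With $\mathsf X,\mathsf Y,\mathsf Z$ the Pauli matrices, define on $\C^8$
\[
\Gamma(\theta)=\frac1{\sqrt3}\sum_{j=1}^3\mathsf Z^{\otimes(j-1)}\otimes(\mathsf X\cos\theta_j+\mathsf Y\sin\theta_j)\otimes I^{\otimes(3-j)},
\qquad U(\theta)=\bigotimes_{j=1}^3e^{-i\theta_j\mathsf Z/2}.
\]
The matrix $\Gamma(\theta)=U(\theta)\Gamma(0)U(\theta)^*$ is Hermitian and traceless, and
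\begin{equation}\label{eq:clifford}
\Gamma(\theta)\Gamma(\theta')+\Gamma(\theta')\Gamma(\theta)=2\kappa(\theta-\theta')I .
\end{equation}
In particular, $(I+\Gamma)/2$ is a projector of complex rank $4$. For $m\ge1$, $\tau>0$ and $z=(z^1,\dots,z^m)\in(\R^2)^m$, set
\[
R(z)=\bigotimes_{l=1}^mU(\tau z^l),\qquad \Pi(z)=\bigotimes_{l=1}^m\frac{I+\Gamma(\tau z^l)}2 .
\]
Regarding $\C^{8^m}$ as a real space, Eq.~\eqref{eq:screw} defines a manifold $M_{m,\tau}=\tau^{-1}M_{m,1}$. Its dimension and ambient dimension are
\[
D_m=2m+2\cdot4^m,\qquad N_m=2m+2\cdot8^m .
\]
It spans $\R^{N_m}$, because it contains all points $(z,0)$ and the average of $\Pi(z)$ over a period is $2^{-m}I$.

By Eq.~\eqref{eq:clifford}, condition (a) holds with
\begin{equation}\label{eq:rho}
\rho(z)=\prod_{l=1}^m\frac{1+\kappa(\tau z^l)}2\ \ge\ 4^{-m}.
\end{equation}
The expectation in (b) factorizes, so it suffices to check it for $m=1$. Both $\rho$ and the law of $g$ are invariant under $g\mapsto-g$ and under rotation by $2\pi/3$. The first symmetry removes the sines from $\Ex[\rho(g)^j\Gamma(\tau g)]$, and the second makes the three cosine terms equal. This matrix is therefore a multiple of $\Gamma(0)$, which gives (b).

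\begin{theorem}\label{thm:spinor}
For every $m\ge1$ there is $\lambda_m$ such that, for all $\lambda\ge\lambda_m$, the manifold $M_{m,1}$ is the support of a law that generalizes. Every trajectory that starts within distance $\lambda^{-1/2}$ of $M_{m,1}$ converges geometrically to a point of it.
\end{theorem}

\begin{proof}
Rescale to $\lambda=1$ and $M=M_{m,\tau}$, with $\tau=\lambda^{-1/2}$. Appendix~\ref{app:factor} constructs $Q$ for small $\tau$. Proposition~\ref{prop:factor} then gives a law with support $M$, on which $E=0$ and $\nabla E=0$.

Let $\delta=\dist(x,M)$. Eq.~\eqref{eq:pot} and the mass bound in Lemma~\ref{lem:unique} give $e^{-E}\le Ce^{-\delta^2/4}$, with $C$ depending only on $N_m$. We can thus fix $\ell>\sqrt{N_m}$, independently of $\tau$, such that $E>1$ wherever $\delta>\ell$. At these points
\[
\Delta e^{-E}(x)=\int\big(|x-\xi|^2-N_m\big)\,G(x-\xi)\,\nu(d\xi)>0,
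\]
so none of them is a local minimum of $E$.

Appendix~\ref{app:normal} shows that, for small $\tau$,
\begin{equation}\label{eq:convex}
\partial_s^2E(x+se)\ge\tfrac12\qquad\text{for all }x\in M,\text{ unit vectors }e\perp T_xM,\ 0\le s\le\ell .
\end{equation}
Integrating from a nearest point of $M$, and using $\nabla^2E\preceq I$, we obtain
\[
\delta^2/4\le E\le\delta^2/2,\qquad |\nabla E|\ge\delta/2\qquad\text{wherever }\delta\le\ell .
\]
So the local minima are exactly the points of $M$. A trajectory that starts at $\delta\le1$ keeps $E\le1/2$, and hence $\delta\le\ell$. It therefore satisfies Eq.~\eqref{eq:PL} with $c=1/2$.
\end{proof}

Products now give examples in the proportional regime $D/N\to\alpha_D$ considered by \citet{achilli}.

\begin{corollary}\label{cor:ratio}
Fix $\alpha_D\in(0,1)$. There are $c,C>0$ such that, for every $N$ and $\lambda>0$, some law on $\R^N$ has the following properties:
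\begin{enumerate}
\item[(i)] it generalizes at inverse temperature $\lambda$;
\item[(ii)] its support is an analytic submanifold diffeomorphic to $\R^D$, with $|D-\alpha_DN|\le C$;
\item[(iii)] the spectrum of its covariance lies in $[c/\lambda,1/\lambda]$.
\end{enumerate}
If $\alpha_D\ge2/3$, the law can be chosen so that every trajectory converges to a point of its support.
\end{corollary}

\begin{proof}
Take $\lambda=1$. Fix $m$ with $D_m/N_m\le\alpha_D$, and a small $\tau$. Form the product of $\lfloor(1-\alpha_D)N/(N_m-D_m)\rfloor$ copies of the law on $M_{m,\tau}$. They use at most $N$ coordinates. Fill the rest with standard Gaussians, whose energy is identically zero. Energies add under products, which gives (i) and (ii).

The covariance of each block is positive definite, since $M_{m,\tau}$ contains $0$ and spans its ambient space. It equals $I-\nabla^2E(0)$, which is at most $I$ because $0$ is a minimum. This gives (iii). For $\alpha_D\ge2/3$, use $\lfloor(1-\alpha_D)N\rfloor$ helicoids instead.
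\end{proof}

By (iii), the patterns have variance of order one in all $N$ directions, although $c$ may be small. The manifold recovered by the network is thus not the range of their covariance, as it was in the linear case.

\section{Conclusions}

The generalization limit of the MHN does not require a flat manifold, and it imposes no restriction on the aspect ratio. It does require a precise match between the manifold and the density of the patterns, which the HMM almost surely lacks under the assumptions of Theorem~\ref{thm:hmm}. Several questions remain. For the manifolds of Theorem~\ref{thm:spinor} we have determined all local minima, but we have not proved convergence from distant initial conditions. We do not know whether manifolds of bounded dimension can generalize while spanning arbitrarily many dimensions. Finally, it would be interesting to find the exponential load $P=e^{\alpha N}$ at which a finite network begins to reproduce the curved attractors of Corollary~\ref{cor:ratio}.

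\appendix

\section{Uniqueness of the unit-potential measure}
\label{app:unique}

If a unit ball $B$ meets $M$ at $x$, then $1=G*\nu(x)\ge e^{-2}\nu(B)$. This is the mass bound of Lemma~\ref{lem:unique}.

Let $\eta$ be the difference of two unit-potential measures. Write $G=K*K$ with $K(x)\propto e^{-|x|^2}$, and put $h=K*\eta$. By the mass bound, $h$ and each of its derivatives are bounded. It suffices to prove $h=0$, since $\eta$ is tempered and the Fourier transform of $K$ has no zeros.

For $\ell\ge1$, let $w(x)=\exp(-\sqrt{1+|x|^2/\ell^2})$. With constants independent of $\ell$,
\[
|\nabla^jw|\le C_j\ell^{-j}w,\qquad w(x)\le e^{|x-y|}w(y),\qquad \int w\le C\ell^N .
\]
Since $G*\eta=0$ on $M$, Fubini's theorem gives
\begin{equation}\label{eq:zero}
0=\int(G*\eta)\,w\,d\eta=\int h(y)\,K*(w\eta)(y)\,dy .
\end{equation}
In $K*(w\eta)(y)=\int K(y-x)w(x)\eta(dx)$, expand $w(x)$ around $y$ to order $N$. A polynomial of degree $j$ times $K$ is a combination of derivatives of $K$ of order at most $j$. The remainder is controlled by the mass bound. Hence
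\[
|K*(w\eta)-wh|\le Cw\Big(\sum_{j=1}^N\ell^{-j}\sum_{i\le j}|\nabla^ih|+\ell^{-N-1}\Big).
\]
Put $A_j=\max_{i\le j}(\int w|\nabla^ih|^2)^{1/2}$. Eq.~\eqref{eq:zero} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:A0}
A_0^2\le C\sum_{j=1}^N\ell^{-j}A_0A_j+C\ell^{-1}.
\end{equation}

Suppose that $h\ne0$. Since $w$ increases with $\ell$, we have $A_0\ge c>0$ for all $\ell\ge1$. We also have $A_{N+1}\le C\ell^{N/2}$. One integration by parts gives $A_j^2\le CA_{j-1}A_{j+1}$ for $1\le j\le N$. So $\log A_j+C'j^2$ is convex in $j$, and
\[
A_j\le CA_0\,(A_{N+1}/A_0)^{j/(N+1)}\le CA_0\,\ell^{j/2}.
\]
Eq.~\eqref{eq:A0} becomes $A_0^2\le C\ell^{-1/2}A_0^2+C\ell^{-1}$. For large $\ell$ this contradicts $A_0\ge c$.

\section{Calculations for the helicoid}
\label{app:helicoid}

\subsection{The factorization}

By the Jacobi triple product, the density of $\Theta$ modulo $\pi$ is
\[
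\frac1\pi\sum_{j\in\mathbb Z}q^{j^2}e^{2ij\theta}
=\frac1\pi\prod_{j\ge1}(1-q^{2j})\Big((1-q^{2j-1})^2+4q^{2j-1}\cos^2\theta\Big).
\]
The density of $|\cos\Theta|$ at $x\in(0,1)$ is this expression at $\cos\theta=x$, multiplied by $2(1-x^2)^{-1/2}$. It is therefore a series $\sum_{j\ge0}c_jx^{2j}$ with $c_j\ge0$. Since the density diverges at $1$, we have $\sum_jc_j=\infty$. For $w>0$,
\[
\psi(w):=\Ex|\cos\Theta|^{w-1}=\sum_{j\ge0}\frac{c_j}{w+2j}.
\]

A Stieltjes function is a finite function on $(0,\infty)$ of the form $\beta+\int_{[0,\infty)}(w+t)^{-1}\varrho(dt)$, with $\beta\ge0$ and $\varrho$ a positive measure. If $\psi\not\equiv0$ is a Stieltjes function, then so is $1/(w\psi(w))$ \citep[Theorems 6.2 and 7.3]{ssv}. In our case its constant term is $1/\sum_jc_j=0$. Hence
\[
\frac1{w\psi(w)}=\int\frac{\varrho(dt)}{w+t}=\int_0^1v^{w-1}f(v)\,dv,\qquad f(v)=\int v^t\varrho(dt)>0 .
\]
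As $\psi(1)=1$, the function $f$ is a probability density. Let $V$ have this density and be independent of $\Theta$. Then $\Ex(V|\cos\Theta|)^{w-1}=1/w$, so $V|\cos\Theta|$ is uniform on $(0,1)$.

By Archimedes' theorem, the modulus of one coordinate of a standard Gaussian vector in $\R^3$ is its norm times an independent uniform variable. Thus $Q=\chi_3^2V^2$, with independent factors, satisfies $Q\cos^2\Theta\sim\chi_1^2$. Its support is $[0,\infty)$.

\subsection{The monotonicity inequality}

We prove Eq.~\eqref{eq:mono} with duplicated variables, in the manner of \citet{ginibre}. By periodicity, take $0<\phi<\pi$. Let $A=\Theta$ and $B=\phi+\Theta'$, where $\Theta'$ is an independent copy of $\Theta$. Then $X=B+A$ and $Y=B-A$ are independent $\mathcal N(\phi,2\omega^2)$ variables. Up to a positive factor, $a_j-a_{j+1}$ equals
\[
\Ex\big[(\cos^2A-\cos^2B)(\cos A\cos B)^{2j}\big]
=\Ex\Big[\sin X\,\sin Y\,\Big(\frac{\cos X+\cos Y}2\Big)^{2j}\Big].
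\]
The last integrand is odd and $2\pi$-periodic in each variable. Its expectation is therefore its integral over $(0,\pi)^2$ against $p(x)p(y)$, where
\[
p(x)=\sum_{l\in\mathbb Z}\big(\gamma(x+2\pi l)-\gamma(-x+2\pi l)\big)
\]
and $\gamma$ is the density of $X$. By the method of images, $p$ is the Dirichlet heat kernel of $(0,\pi)$ started at $\phi$, so it is strictly positive. The integrand is positive almost everywhere on $(0,\pi)^2$, which completes the proof.

\section{Calculations for arbitrary aspect ratio}

Throughout this appendix $m$ is fixed, $k=2\cdot4^m$, and $\tau\to0$.

\subsection{The factorization}
\label{app:factor}

The function $\Phi=-\log\frac{1+\kappa}2$ is smooth, periodic and non-negative, and $\Phi(\theta)=|\theta|^2/8+O(|\theta|^4)$.

All its critical points are non-degenerate. Indeed, $\nabla\kappa=0$ forces the three numbers $\sin\theta_j$ to be equal, so $\cos\theta_j=\pm c$ for a common $c$. We have $c\ne0$, because three odd multiples of $\pi/2$ cannot sum to zero. Then
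\[
\det\nabla^2\kappa=\tfrac1{12}\sum_{i<j}\cos\theta_i\cos\theta_j\in\{c^2/4,\,-c^2/12\}.
\]

Let $\Psi(p)=\Ex\,e^{-p\Phi(\tau g)}$ with $g\sim\mathcal N(0,I_2)$. By Eq.~\eqref{eq:rho}, $\Ex\rho^p=\Psi(p)^m$. Put $a=k/2+3m$ and $b=4/\tau^2$.

\paragraph{A uniform estimate.} We claim that
\begin{equation}\label{eq:uniform}
\sup_{\re w\ge0}\big|(1+w/b)\,\Psi(w-a)-1\big|\longrightarrow0\qquad(\tau\to0).
\end{equation}
The function inside the modulus is entire, and it is $O(1+|w|)$ on the half-plane. By the Phragm\'en--Lindel\"of principle it suffices to treat $w=iv$ with $v$ real. Then
\[
\Psi(iv-a)=\int e^{-iv\Phi(\theta)}\,e^{a\Phi(\theta)}\,\frac{e^{-|\theta|^2/2\tau^2}}{2\pi\tau^2}\,d\theta .
\]
Choose Morse coordinates $x(\theta)=\theta+O(|\theta|^2)$ in which $\Phi=|x|^2/8$. Split the integral with a fixed smooth cutoff, supported in this chart and equal to one near $0$.

For the outer part, use a partition of unity made of translates of one bump function by the period lattice. The phase is a Morse function of two variables. By stationary phase \citep[Theorems 7.7.1 and 7.7.5]{hormander}, each piece is at most $C(1+|v|)^{-1}$ times a $C^J$ norm of its amplitude, for a fixed $J$. By periodicity, $C$ is the same for all pieces. The norms sum to $O(e^{-c/\tau^2})$ for some $c>0$. So the outer part, multiplied by $1+iv/b$, tends to zero uniformly.

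In the inner part, substitute $x=\tau u$ and $s=v/b$. It becomes $\int e^{-is|u|^2/2}B_\tau(u)\,du$, where
\[
B_\tau(u)=\frac{\zeta(\tau u)}{2\pi}\,e^{-|\theta(\tau u)|^2/2\tau^2},\qquad \zeta\in C_c^\infty,\quad\zeta(0)=1 .
\]
On the support, the exponent is at most $-c|u|^2$, and each of its derivatives is $O(1+|u|)$. Hence $B_\tau$ converges in Schwartz space to the standard Gaussian density $B_0$. For $B_0$ the integral equals $(1+is)^{-1}$. For the difference $B=B_\tau-B_0$, Parseval's formula gives
\[
\Big|\int e^{-is|u|^2/2}B(u)\,du\Big|\le\min\big\{\|B\|_1,\ C|s|^{-1}\|\widehat B\|_1\big\}=\frac{o(1)}{1+|s|}.
\]
This proves Eq.~\eqref{eq:uniform}.

\paragraph{Positivity.} For small $\tau$, Eq.~\eqref{eq:uniform} gives, on $\re w>0$,
\[
\frac1{w^3\,\Psi(w-a)}=\Big(\frac1{w^3}+\frac1{b\,w^2}\Big)\big(1+\epsilon(w)\big),\qquad|\epsilon(w)|\le\tfrac12 .
\]
This function is holomorphic and $O(|w|^{-2})$ at infinity. It is therefore the Laplace transform of a real function $f$ on $(0,\infty)$, given by the inversion integral along any vertical line of the half-plane. To estimate $f(t)$, choose the line $\re w=1/t$. On this line $|e^{wt}|=e$, while $\int|w|^{-3}|dw|=2t^2$ and $\int|w|^{-2}|dw|=\pi t$. The terms without $\epsilon$ contribute $t^2/2+t/b$. Hence
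\[
f(t)\ge\Big(\frac12-\frac e{2\pi}\Big)t^2+\Big(1-\frac e4\Big)\frac tb>0 .
\]

\paragraph{Construction of $Q$.} Write $\Gamma_{\!E}$ for Euler's Gamma function. For $p>-k/2$,
\[
\frac{2^p\,\Gamma_{\!E}(p+k/2)}{\Psi(p)^m}
=2^p\,\Gamma_{\!E}(p+a)\ \prod_{j=0}^{3m-1}\Big(1+\frac{3m-j}{p+k/2+j}\Big)\ \Big(\int_0^\infty e^{-pt}e^{-at}f(t)\,dt\Big)^m .
\]
Divide each factor on the right by its value at $p=0$. The first becomes $\Ex(\chi^2_{2a})^p$. Each of the others becomes the Laplace transform of a probability measure on $[0,\infty)$, and so has the form $\Ex V^p$ with $V\in(0,1]$. Let $Q$ be the product of these variables, taken independent. Then $\Ex(\rho(g)Q)^p=\Ex(\chi_k^2)^p$ for all $p>-k/2$, which proves Eq.~\eqref{eq:factor}. Because of the factor $\chi^2_{2a}$, the support of $Q$ is $[0,\infty)$.

\subsection{Convexity in the normal directions}
\label{app:normal}

We first show that $M=M_{m,\tau}$ is almost flat at scale one, uniformly in the base point $x\in M$. By a screw motion, assume $x=(0,y)$ with $y\in\ran\Pi$. Write $R(z)=e^{\tau A(z)}$, where $A$ is linear in $z$ and independent of $\tau$. Then
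\[
T_xM=\{(z,\,u+\tau A(z)y):z\in\R^{2m},\ u\in\ran\Pi\}.
\]
For $s\in\ran\Pi$, condition (a) and its expansion at $z=0$ give
\begin{equation}\label{eq:angle}
|(I-\Pi)R(z)s|^2=(1-\rho(z))|s|^2,\qquad |(I-\Pi)A(z)s|^2=\tfrac18|z|^2|s|^2 .
\end{equation}

Fix a radius $\ell'$. Consider the point $(z,R(z)(y+u))\in M$ and the point $x+(z,u+\tau A(z)y)\in x+T_xM$. Suppose that either of them is within $\ell'$ of $x$. Then $|z|\le\ell'$, so $1-\rho(z)\ge c\tau^2|z|^2$ for small $\tau$. Applying $I-\Pi$ and Eq.~\eqref{eq:angle} gives $\tau|z||y|\le C$; for the first point we also use $\big||y+u|-|y|\big|\le\ell'$. It follows that $|u|\le C$. The two points therefore differ by
\[
O(\tau|z||u|+\tau^2|z|^2|y|)=O(\tau),
\]
with constants that depend only on $m$ and $\ell'$.

Now suppose that Eq.~\eqref{eq:convex} fails along a sequence $\tau\to0$, at $(x_\tau,e_\tau,s_\tau)$. Pass to a subsequence along which $T_{x_\tau}M\to L$, $e_\tau\to e\perp L$ and $s_\tau\to s$. Translate the unit-potential measures by $-x_\tau$. By the mass bound of Lemma~\ref{lem:unique}, a further subsequence converges vaguely to a measure $\nu_\infty$, and the potentials converge in $C^2_{\rm loc}$.

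By the flatness estimate, $\nu_\infty$ is carried by $L$, and every point of $L$ is a limit of points where the potentials equal one. So $\nu_\infty$ is the unit-potential measure of $L$. By Eq.~\eqref{eq:flat}, $E(x_\tau+\cdot)\to\frac12\dist(\cdot,L)^2$ in $C^2_{\rm loc}$. The second derivatives in Eq.~\eqref{eq:convex} thus tend to $1$ along the subsequence, which is a contradiction.

\end{document}
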